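# A NEARLY OPTIMAL FIRST ORDER ALGORITHM FOR FINITE CONVEX MINIMAX PROBLEMS: THE EXPONENT 2/3 FROM A LOGARITHMIC BARRIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the maximum of $m$ convex functions with Lipschitz gradients, using only values and gradients of the logarithmic barrier of its epigraph. Given bounds on the gradients, on their Lipschitz constant and on the distance to a solution, a deterministic algorithm reaches precision $\varepsilon$ with $\tilde O(\varepsilon^{-2/3})$ exact barrier evaluations. The bound does not depend on the dimension and is polylogarithmic in $m$. Smoothing followed by Nesterov's method gives $\tilde O(\varepsilon^{-1})$. When the dimension and $m$ are large, no deterministic method can improve the exponent $2/3$.

## 1. Introduction.

Our subject is the finite minimax problem

$$(P)\qquad \text{minimize}\quad f(x)=\max\{f_1(x),\dots,f_m(x)\},\qquad x\in\mathbb R^n,$$

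where each $f_i:\mathbb R^n\to\mathbb R$ is convex and differentiable. Constants $R,G>0$ and $L\ge0$ are given such that, for all $i$,

$$\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|\ \text{ for all }x,y,\qquad \|\nabla f_i(x)\|\le G\ \text{ for }\|x\|\le 3R. \tag{1.1}$$

Let $x^*$ minimize $f$ over the ball $\|x\|\le R$, and put $f^*=f(x^*)$. If $(P)$ has a solution in this ball, then $f^*$ is its optimal value. We are also given a number $s_0$ with $f(0)\le s_0\le f(0)+GR$.

The functions are accessible only through the logarithmic barrier

$$\Phi(x,s)=-\sum_{i=1}^m\ln\big(s-f_i(x)\big),$$

which is $+\infty$ when $s\le f(x)$. One *call* returns $\Phi(x,s)$ and, if this is finite, $\nabla_x\Phi(x,s)$. A call thus reveals a single combination of the $m$ gradients, which is what one pass of reverse automatic differentiation computes.

Gonzaga and Karas [5] add a line search to Nesterov's method. They observe that the resulting algorithm can be run on logarithmic barriers, since it does not need a finite Lipschitz constant. Their complexity analysis does not cover this case. We ask how many gradients of a logarithmic barrier are really needed.

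**Theorem 1.1.** *Assume (1.1), let $s_0$ be as above, and let $0<\varepsilon\le GR$. A deterministic algorithm finds $x$ with $\|x\|\le2R$ and $f(x)\le f^*+\varepsilon$ in*

$$\tilde O\left(\Big(\frac{GR}{\varepsilon}\Big)^{2/3}+\Big(\frac{LR^2}{\varepsilon}\Big)^{1/2}\right)$$

*calls. The hidden factor is polynomial in $\ln(4m)$ and $\ln(2+(GR+LR^2)/\varepsilon)$, and does not depend on $n$.*

Section 5 shows that this is optimal for deterministic methods, up to the logarithmic factors, when $m$ and $n$ are large enough and $LR^2/\varepsilon\le(GR/\varepsilon)^4$. The upper bound extends to convex programs with smooth inequality constraints, if a violation of $\varepsilon$ is accepted (Corollary 4.5).

The classical bound for methods that use one combination of gradients per step is $O(GR\sqrt{\ln m}/\varepsilon+\sqrt{LR^2/\varepsilon})$, obtained by Nesterov's smoothing [13]. The order $1/\varepsilon$ is also that of the mirror-prox method [11] and of the radial smoothing methods of Renegar [15] and Grimmer [6].

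Faster rates were known under stronger forms of access. Nesterov [12, Sec. 2.3] obtains $O(\sqrt{LR^2/\varepsilon})$ iterations by computing all $m$ gradients separately in each of them. The ball acceleration of Carmon et al. [2, 3] takes $\tilde O(\varepsilon^{-2/3})$ outer steps, whose subproblems are solved by Newton systems or by sampling individual functions.

The closest work concerns affine $f_i$. Karmarkar, O'Carroll and Sidford [8, 9] solve matrix games with $\tilde O(\varepsilon^{-2/3})$ products by the matrix and its transpose. Kornowski and Shamir [10] proved a deterministic lower bound with this exponent for the game between a ball and a simplex. Theorem 1.1 goes further in two respects. The functions are nonlinear, so there is no fixed matrix to learn. Also, the method never sees the individual values $f_i(x)$ and cannot choose the weights of the gradients. We know of no earlier bound below the order $1/\varepsilon$ for nonlinear $f_i$ that counts combinations of gradients and is independent of $n$ and polylogarithmic in $m$.

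Our result concerns the number of calls, in exact arithmetic. The algorithm manipulates a large matrix, its constants are large, and we make no claim about its practical speed.

**Structure of the method.** A few barrier calls give a steep penalty function $\Psi$. Up to a bounded term, its Hessian has the form $B(x)^TB(x)$. The central fact is the inequality

$$\|B(x)-B(y)\|_F^2\le\Gamma\Big(\Psi(x)+\Psi(y)-2\Psi\big(\tfrac{x+y}2\big)\Big),$$

with $\Gamma$ roughly of order $\varepsilon^{-2}$. If the factor $B$ differs much between two iterates with similar values, then their midpoint is much better than both. One function evaluation therefore either produces descent or certifies that the Hessian has moved little. This allows a quasi-Newton scheme to follow the Hessian at a polylogarithmic average cost per iteration.

Acceleration comes from a line search between the iterate and an auxiliary point $v$, as in [5]. We perform it on a Moreau envelope, an idea also found in [14]. The preconditioner either reduces a residual or is corrected, as in Dunagan and Harvey [4] and Vladu [16], and we measure its error by the function of Byrd and Nocedal [1]. The decomposition of a moving matrix into dyadic increments is borrowed from [9].

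**Structure of the paper.** Section 2 states the algorithm and proves the inequality above. Section 3 treats the line search. Section 4 constructs the preconditioner and completes the complexity analysis. Section 5 proves the lower bounds.

## 2. Description of the main algorithm.

We scale the variables so that $R=1$. This replaces $G$ by $GR$ and $L$ by $LR^2$. For a positive definite matrix $M$ we write $\|d\|_M=(d^TMd)^{1/2}$. The Frobenius norm is $\|\cdot\|_F$.

### 2.1. The algorithm.

Define

$$p=\lceil8\ln(4m)\rceil,\quad \eta=\frac{\varepsilon}{3(p+2)},\quad \Gamma=\frac{4G^2+8L\eta}{\eta^2},\quad \ell=\frac{2L}\eta,\quad T=p\,\lceil3\ln(2G/\varepsilon)\rceil .$$

Let $N$ be the smallest integer such that

$$N\ge10^4,\qquad N\ge16T^2,\qquad \Gamma\le10^{-6}N^3,\qquad \ell\le10^{-6}N^2, \tag{2.1}$$

and set

$$\delta=1/N,\qquad\lambda=N^2,\qquad\rho=\sqrt{\delta/\lambda}=N^{-3/2},\qquad\zeta=N^{-3},\qquad q=\lfloor\log_2N\rfloor+1 .$$

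Given $s\in\mathbb R$ and $\Delta>0$, put $h=1/(2p)$ and define, for $u<s$,

$$\varphi(u)=h^{-p}\int_{[0,h]^p}\Big(\frac{s-u}\Delta+t_1+\dots+t_p\Big)^{-p}dt,\qquad \Theta(x)=\sum_{i=1}^m\varphi(f_i(x)).$$

Set $\Theta(x)=+\infty$ if $f(x)\ge s$. A $p$-th finite difference is an integral of the $p$-th derivative over a cube. Applying this to the logarithm gives, for $f(x)<s$,

$$\Theta(x)=\frac{1}{(p-1)!\,h^p}\sum_{j=0}^p(-1)^j\binom pj\Phi(x,s+jh\Delta). \tag{2.2}$$

So $\Theta(x)$ and $\nabla\Theta(x)$ are obtained exactly from $p+1$ calls. The function $\Theta$ is convex and positive, is differentiable on its open domain, and tends to $+\infty$ at the boundary of that domain.

**Algorithm 2.1.** *Main algorithm.*

Set $x=0$, $\bar f=s_0$, $\underline f=s_0-2G$. While $\bar f-\underline f>\varepsilon$, perform the following *round*.

1. Set $\Delta=(\bar f-\underline f)/3$, $s=\bar f+2\Delta$ and $z=x$.
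2. While $\Theta(z)>(7/2)^{-p}$ and no failure has occurred, run Algorithm 2.2 from $z$ with the function $\Psi=\Theta/\Theta(z)$, and replace $z$ by its output.
3. If a failure occurred, set $\underline f=\bar f-2\Delta$. Otherwise set $x=z$ and $\bar f=\bar f-\Delta$.

One run of the next algorithm is called a *stage*. The function $\Psi$ is fixed during a stage. For an integer $k\ge1$, let $\pi(k)$ be $k$ minus the largest power of $2$ that divides $k$.

**Algorithm 2.2.** *Halving the penalty.*

Data: $z$ with $\Psi(z)=1$. Set $v=0$ and $k=0$. While $\Psi(z)>1/2$, perform the following *pass*.

1. Let $j=\pi(k+1)$. If $j>0$ and $\Psi((z+y^j)/2)\le\Psi(z)-\delta$, set $z=(z+y^j)/2$ and end the pass.
2. Otherwise set $k=k+1$ and define the *base point* $y^k=z$.
3. Run the line search (Algorithm 3.2) with $y=y^k$ and $v$.
   - If it returns a descent point, take this point as the new $z$ and end the pass.
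   - If it returns a cut $g$, replace $v$ by the projection of $v-g/(200N)$ onto the unit ball. Stop with failure if the stage has now produced more than $1600N$ cuts. Otherwise repeat step 3.

The output is the final $z$.

The two outcomes of the line search have the following meaning.

- A *descent point* is a point $z$ within distance $4\rho$ of the segment $[y,v]$ with $\Psi(z)\le\Psi(y)-\delta$.
- A *cut* is a vector $g$ with $\|g\|\le5\sqrt N$ such that $g^T(v-w)\ge1/8$ whenever $\Psi(w)\le1/4$.

### 2.2. Properties of the penalty.

Consider a stage in a round that starts with $f(x)\le\bar f$. We shall see that all rounds do. Write $\Psi=\sum_i\psi\circ f_i$, where $\psi$ is a positive multiple of $\varphi$, and define the compact convex set

$$S=\{w\mid\|w\|\le3,\ \Psi(w)\le2\}.$$

The definitions of $\varphi$ and $p$ give

$$\Big(\frac{s-u}\Delta+\frac12\Big)^{-p}\le\varphi(u)\le\Big(\frac{s-u}\Delta\Big)^{-p},\qquad (8/7)^p\ge4m. \tag{2.3}$$

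The round starts with $\Theta(z)\le m2^{-p}$, and the stages only reduce $\Theta(z)$. Hence $\Theta\le2m2^{-p}\le(7/4)^{-p}$ on $S$. By (2.3), every $f_i$ is at most $s-\Delta$ on $S$. Differentiating under the integral sign and using $\Delta\ge\varepsilon/3$, we obtain

$$0<\psi^{(j+1)}(u)\le\psi^{(j)}(u)/\eta\qquad\text{for }u\le s-\Delta,\quad j=0,1,2. \tag{2.4}$$

Let $B(x)$ be the $m\times n$ matrix with rows $\sqrt{\psi''(f_i(x))}\,\nabla f_i(x)^T$, and define

$$J(x,y)=\Psi(x)+\Psi(y)-2\Psi\big((x+y)/2\big).$$

**Lemma 2.3.** *For $x$, $y$ and $x+d$ in $S$,*

$$\|B(x)\|_F^2\le\Gamma,\qquad\|\nabla\Psi(x)\|^2\le\Gamma, \tag{2.5}$$

$$\Big\|\nabla\Psi(x+d)-\nabla\Psi(x)-\int_0^1B(x+td)^TB(x+td)\,d\;dt\Big\|\le\ell\|d\|, \tag{2.6}$$

$$\|B(x)-B(y)\|_F^2\le\Gamma\,J(x,y). \tag{2.7}$$

*Proof.* On $S$, (2.4) gives $\sum_i\psi'(f_i)\le2/\eta$ and $\sum_i\psi''(f_i)\le2/\eta^2$. This proves (2.5).

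The map $t\mapsto\nabla\Psi(x+td)$ is Lipschitz on $[0,1]$. Almost everywhere its derivative is

$$B^TBd+\sum_i\psi'(f_i)\,\frac{d}{dt}\nabla f_i(x+td),$$

and the last sum has norm at most $2L\|d\|/\eta$. This proves (2.6).

We prove (2.7) row by row. Fix $i$ and assume by symmetry that $\alpha=f_i(x)\ge\beta=f_i(y)$. Put

$$\mu=\frac{\alpha+\beta}2,\quad r=\frac{\alpha-\beta}2,\quad t=\mu-f_i\Big(\frac{x+y}2\Big)\ge0,\quad D=\|\nabla f_i(x)-\nabla f_i(y)\|\le2G.$$

The contribution of $f_i$ to $J(x,y)$ is $J'+J''$, where

$$J'=\psi(\alpha)+\psi(\beta)-2\psi(\mu),\qquad J''=2\big(\psi(\mu)-\psi(\mu-t)\big).$$

The squared norm of row $i$ of $B(x)-B(y)$ is at most

$$2G^2\Big(\sqrt{\psi''(\alpha)}-\sqrt{\psi''(\beta)}\Big)^2+2\psi''(\beta)D^2. \tag{2.8}$$

By (2.4), $\psi''$ is increasing, and $\psi^{(j)}(u-a)\ge e^{-a/\eta}\psi^{(j)}(u)$ for $a\ge0$ and $j=1,2$. Using also $a\ge\eta(1-e^{-a/\eta})$, we get

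$$J'\ge\int_0^ra\,\psi''(\alpha-a)\,da\ge\frac{\eta^2}2\psi''(\alpha)\big(1-e^{-r/\eta}\big)^2\ge\frac{\eta^2}2\Big(\sqrt{\psi''(\alpha)}-\sqrt{\psi''(\beta)}\Big)^2.$$

So the first term of (2.8) is at most $\Gamma J'$.

For the second term we use the standard inequality [12, Thm. 2.1.5]

$$\|\nabla f_i(w)-\nabla f_i(z)\|^2\le2L\big(f_i(w)-f_i(z)-\nabla f_i(z)^T(w-z)\big).$$

Take $z=(x+y)/2$ and add the cases $w=x$ and $w=y$. This gives $D^2\le8Lt$. Together with $D^2\le4G^2$, it yields $D^2(\eta+t)\le\Gamma\eta^2t$. On the other hand,

$$J''\ge2\eta\,\psi'(\mu)\big(1-e^{-t/\eta}\big)\ge2\eta^2\psi''(\beta)\frac t{\eta+t}.$$

So the second term of (2.8) is at most $\Gamma J''$. Summing over $i$ proves (2.7). □

By (2.5), $\Psi$ is $\sqrt\Gamma$-Lipschitz on $S$, and $10\rho\sqrt\Gamma\le1/100$. Following a segment that starts at $z$, we conclude:

$$\text{if }\|z\|\le5/2\text{ and }\Psi(z)\le3/2,\text{ then the ball of radius }10\rho\text{ around }z\text{ lies in }S. \tag{2.9}$$

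### 2.3. The local model.

Fix a point $y$ with $\|y\|\le2$ and $\Psi(y)\le1$, and define

$$M=B(y)^TB(y)+\lambda I.$$

The eigenvalues of $M$ lie in $[N^2,N^3]$. This matrix is not known to the algorithm.

We say that $z$ is *near* $y$ if $\|z\|\le5/2$, $\Psi(z)\le3/2$ and $J(z,y)\le6\delta$. In particular, $y$ is near itself. Define

$$U(z)=\{x\mid\|x-z\|_M\le10\sqrt\delta\}.$$

**Lemma 2.4.** *If $z$ is near $y$, then $U(z)\subset S$, and for $x,x+d\in U(z)$,*

$$\|\nabla\Psi(x+d)-\nabla\Psi(x)+\lambda d-Md\|_{M^{-1}}\le\tfrac1{20}\|d\|_M. \tag{2.10}$$

*Proof.* The inclusion follows from (2.9). Let $b$ be the maximum of $\|B(x)-B(y)\|_F/\sqrt\lambda$ over $x\in U(z)$. Then $\|B(x)d\|\le(1+b)\|d\|_M$ for all $x\in U(z)$ and all $d$. For $x=z+d\in U(z)$, convexity and (2.6) give

$$J(x,z)\le\tfrac12\big(\nabla\Psi(x)-\nabla\Psi(z)\big)^Td\le(1+b)^2\|d\|_M^2\le100(1+b)^2\delta.$$

Apply (2.7) to the pairs $(x,z)$ and $(z,y)$. Since $\Gamma\delta/\lambda\le10^{-6}$, we obtain $b\le10^{-3}\big(10(1+b)+\sqrt6\big)$, and so $b\le0.013$.

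For $x\in U(z)$ and all $u,d$ we have

$$\big|u^T\big(B(x)^TB(x)-B(y)^TB(y)\big)d\big|\le(2b+b^2)\|u\|_M\|d\|_M.$$

The error term of (2.6) contributes at most $\ell\|u\|\|d\|\le10^{-6}\|u\|_M\|d\|_M$. As $2b+b^2+10^{-6}<1/20$, (2.10) follows. □

## 3. The line search.

In this section $y$ is a base point with $\|y\|\le2$ and $1/2<\Psi(y)\le1$, and $\|v\|\le1$. We use a procedure SOLVE, constructed in Section 4. Given $g$, it returns $d$ such that

$$\|d-M^{-1}g\|_M\le\tfrac19\|g\|_{M^{-1}}. \tag{3.1}$$

Put $u=v-y$, so that $\|u\|\le3$. For $\tau\in[0,1]$ define

$$c_\tau=y+\tau u,\qquad\phi_\tau(x)=\Psi(x)+\frac\lambda2\|x-c_\tau\|^2.$$

Let $\hat x_\tau$ be the minimizer of $\phi_\tau$, and let $e(\tau)=\phi_\tau(\hat x_\tau)$. The standard properties of the Moreau envelope show that $e$ is convex and

$$e(0)\le\Psi(y),\qquad e'(\tau)=\lambda(c_\tau-\hat x_\tau)^Tu,\qquad\|\hat x_\tau-\hat x_{\tau'}\|\le3|\tau-\tau'|. \tag{3.2}$$

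The *corrector* at $\tau$ starts from a given point and repeats $x\leftarrow x-\mathrm{SOLVE}(\nabla\phi_\tau(x))$, at most $2q$ times. It succeeds when it reaches $x\in S$ with $\|\nabla\phi_\tau(x)\|\le\lambda\zeta$. It fails if it meets a point outside $S$ or runs out of steps. By strong convexity, success implies $\|x-\hat x_\tau\|\le\zeta$.

**Lemma 3.1.** *Suppose that the starting point $x$ satisfies $\|x-\hat x_\tau\|_M+\|\hat x_\tau-z\|_M\le10\sqrt\delta$ for some $z$ near $y$. Then the corrector succeeds.*

*Proof.* Let $d=x-\hat x_\tau$. By (2.10), $\|\nabla\phi_\tau(x)-Md\|_{M^{-1}}\le\|d\|_M/20$. By (3.1), one step multiplies $\|d\|_M$ by at most $1/20+21/180<1/5$. So the iterates stay in $U(z)$. After $2q$ steps,

$$\|\nabla\phi_\tau(x)\|\le11N^{3/2}\sqrt\delta\;5^{-2q}\le\lambda\zeta.\qquad\square$$

A *trial* at $\tau$ runs the corrector. With $x$ denoting the corrector's output, the trial ends in the first of the following cases that applies.

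- **Reject**, if the corrector fails or $\|x-c_\tau\|>4\rho$.
- **Descent**, if $\Psi\le\Psi(y)-\delta$ at $x$ or at $(x+y)/2$. The search returns that point.
- **Cut**, if $\nabla\Psi(x)^Tu\ge-1/16$. The search returns $g=\nabla\Psi(x)$.
- **Advance**, otherwise.

**Algorithm 3.2.** *Line search.*

1. Let $g=\nabla\Psi(y)$ and $d=\mathrm{SOLVE}(g)$. If $g^Td\ge4\delta$, return the descent point $y-(2\delta/g^Td)\,d$.
2. Make a trial at $\tau_0=\rho/10$, starting from $y$.
3. Repeat until a trial returns. Let $\tau_-$ be the last value that advanced, and let $x_-$ be its output. If no trial has been rejected, set $\tau=2\tau_-$. Otherwise set $\tau=(\tau_-+\tau_+)/2$, where $\tau_+$ is the last rejected value. Make a trial at $\tau$, starting from $y+(\tau/\tau_-)(x_--y)$.

For the analysis, call $\tau\in[0,1]$ *regular* if

$$|\Psi(\hat x_\tau)-\Psi(y)|\le2\delta,\qquad\Psi\big((\hat x_\tau+y)/2\big)\ge\Psi(y)-2\delta,\qquad\|\hat x_\tau-c_\tau\|\le3\rho.$$

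If $\tau$ is regular, then $\hat x_\tau$ is near $y$.

**Lemma 3.3.** *If the trial at $\tau\in[0,1]$ advances, then $\tau\le22\delta$ and every $\tau'\in[\tau,\tau+\zeta]$ is regular.*

*Proof.* Let $x$ be the output of the trial. We have $\|\lambda(c_\tau-\hat x_\tau)-\nabla\Psi(x)\|\le2\lambda\zeta=2/N$. Hence $e'(\tau)\le-1/16+6/N\le-1/20$. By the convexity of $e$,

$$\Psi(\hat x_\tau)+\frac\lambda2\|\hat x_\tau-c_\tau\|^2=e(\tau)\le\Psi(y)-\frac\tau{20}. \tag{3.3}$$

In particular, (2.9) applies to $\hat x_\tau$ and to $(\hat x_\tau+y)/2$.

The points $x$, $\hat x_\tau$ and $\hat x_{\tau'}$ are within $4\zeta$ of each other. Their values of $\Psi$ therefore differ by at most $4\zeta\sqrt\Gamma\le\delta/10$, and the same holds for their midpoints with $y$. The trial found no descent. Thus $\Psi\ge\Psi(y)-1.1\delta$ at $\hat x_{\tau'}$ and at $(\hat x_{\tau'}+y)/2$. By (3.3), we also have $\Psi(\hat x_{\tau'})\le\Psi(y)+\delta/10$.

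Inserting the lower bound for $\tau'=\tau$ into (3.3) gives $\tau\le22\delta$ and $\|\hat x_\tau-c_\tau\|\le1.5\rho$. Finally, $\|\hat x_{\tau'}-c_{\tau'}\|\le1.5\rho+6\zeta\le3\rho$. □

The next lemma shows that the extrapolation in step 3 is a good starting point, even when it is far from $y$.

**Lemma 3.4.** *Suppose that the trial at $\tau_-$ advanced and that $\tau\in[\tau_-,2\tau_-]$ is regular. Then the trial at $\tau$, started as in step 3, is not rejected.*

*Proof.* Let $\theta=\tau_-/\tau\in[1/2,1]$ and $w=y+\theta(\hat x_\tau-y)$. By convexity, $\Psi(w)\le\Psi(y)+2\delta$. Moreover, $w-c_{\tau_-}=\theta(\hat x_\tau-c_\tau)$ has norm at most $3\rho$. By Lemma 3.3, $\tau_-$ is regular. Hence

$$\phi_{\tau_-}(w)-e(\tau_-)\le4\delta+\tfrac92\lambda\rho^2=8.5\,\delta.$$

On $U(\hat x_{\tau_-})$, (2.10) implies

$$\phi_{\tau_-}(x)-e(\tau_-)\ge0.475\,\|x-\hat x_{\tau_-}\|_M^2.$$

The right side is $47.5\,\delta$ on the boundary of this ellipsoid. By convexity $w$ lies inside it, and so $\|w-\hat x_{\tau_-}\|_M\le4.3\sqrt\delta$. We also have $\|x_--\hat x_{\tau_-}\|_M\le N^{3/2}\zeta\le\sqrt\delta/2$.

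The starting point differs from $\hat x_\tau$ by $(x_--w)/\theta$, whose $M$-norm is therefore less than $10\sqrt\delta$. By Lemma 3.1 with $z=\hat x_\tau$, the corrector succeeds. Its output is within $3\rho+\zeta\le4\rho$ of $c_\tau$. □

**Theorem 3.5.** *Algorithm 3.2 returns a descent point or a cut. It uses $O(q^2)$ applications of SOLVE and $O(q^2)$ further evaluations of $\Psi$ and $\nabla\Psi$.*

*Proof.* (i) *Step 1.* By (3.1), $g^Td\ge\frac89\|g\|_{M^{-1}}^2$ and $\|d\|_M^2\le1.4\,g^Td$. Suppose that $g^Td\ge4\delta$. The step $d'=(2\delta/g^Td)\,d$ then satisfies $\|d'\|_M^2\le1.4\,\delta$, and so $\|d'\|\le4\rho$. Integrating (2.10) gives

$$\Psi(y-d')\le\Psi(y)-2\delta+0.525\,\|d'\|_M^2\le\Psi(y)-\delta.$$

(ii) *Step 2.* If this step is reached, then $\|g\|_{M^{-1}}\le2.13\sqrt\delta$. Hence $\|\nabla\phi_{\tau_0}(y)\|_{M^{-1}}\le2.43\sqrt\delta$. Every $w$ on the segment $[y,\hat x_{\tau_0}]$ satisfies $\nabla\phi_{\tau_0}(w)^T(w-y)\le0$. If such a $w$ is in $U(y)$, then (2.10) gives $0.95\,\|w-y\|_M\le2.43\sqrt\delta$.

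So the segment never reaches the boundary of $U(y)$, and $\|\hat x_{\tau_0}-y\|_M\le2.6\sqrt\delta$. By Lemma 3.1 with $z=y$, the corrector succeeds. Its output is within $2.6\rho+0.3\rho+\zeta\le4\rho$ of $c_{\tau_0}$. Thus the first trial is not rejected.

(iii) *Step 3.* By Lemma 3.3, there are $O(q)$ doublings, and all trial values are at most $44\delta<1$. After the first rejection we always have $\tau_-<\tau_+\le2\tau_-$. By Lemma 3.4, $\tau_+$ is not regular, and then Lemma 3.3 gives $\tau_+-\tau_->\zeta$. Each trial that does not return halves this interval. So the search returns after $O(q)$ trials, each of which takes at most $2q$ corrector steps.

(iv) *The output.* A point returned by a trial is a descent point by construction. Suppose that a trial returns $g=\nabla\Psi(x)$. Then $\|g-\lambda(c_\tau-x)\|\le1/N$, so $\|g\|\le4\lambda\rho+1/N\le5\sqrt N$. If $\Psi(w)\le1/4$, convexity gives

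$$g^T(v-w)=g^T(x-w)+(1-\tau)g^Tu+g^T(c_\tau-x)\ge\Big(\frac14-\delta\Big)-\frac1{16}-\frac{4\rho}N\ge\frac18.$$

Hence $g$ is a cut. □

## 4. An adaptive preconditioner.

It remains to implement SOLVE for the matrices

$$M_k=B(y^k)^TB(y^k)+\lambda I$$

of a stage. Learning each of them from scratch would be too expensive. We show that they are all compressions of one larger matrix, which is learned gradually during the stage.

Each completed pass of Algorithm 2.2 reduces $\Psi$ by at least $\delta$. So a stage has at most $N$ passes and at most $N$ base points. For now we assume that the base points have norm at most $2$. This is verified in Theorem 4.4.

For $1\le k\le N$, let $A_k$ be the set of nonzero terms of the sequence $k,\pi(k),\pi(\pi(k)),\dots$. It has at most $q$ elements. Let $E_k$ be a column of $2N$ blocks of size $n\times n$. Block $j$ is $I$ for $j\in A_k$, block $N+k$ is $\sqrt{q-|A_k|}\,I$, and all other blocks vanish. Then $E_k^TE_k=qI$.

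The algorithm keeps a symmetric matrix $\mathbf P$ of order $2nN$, with eigenvalues in $[\lambda/q,N^4]$. At the start of each stage it is set to $(\lambda/q)I$.

**Algorithm 4.1.** *SOLVE$(g)$ at the base point $y=y^k$.*

If $g=0$, return $0$. Otherwise scale $g$ to have norm $1$, and scale the answer back at the end.

1. Set $P=E_k^T\mathbf PE_k$, $w_0=0$ and $r_0=g$.
2. For $j=0,\dots,3q-1$, compute
$$w_{j+1}=w_j+P^{-1}r_j,\qquad r_{j+1}=g-\big(\nabla\Psi(y+w_{j+1})-\nabla\Psi(y)+\lambda w_{j+1}\big),$$
and go to step 4 if $\|r_{j+1}\|_{P^{-1}}>\frac12\|r_j\|_{P^{-1}}$.
3. Return $w_{3q}$.
4. *Update.* Set
$$a=\frac{P^{-1}r_j}{\|r_j\|_{P^{-1}}},\qquad b=\frac{P^{-1}r_{j+1}}{\|r_{j+1}\|_{P^{-1}}},\qquad W=\frac{ab^T+ba^T}2-\frac{aa^T+bb^T}{40}.$$
Replace $\mathbf P$ by $(\mathbf P^{-1}+\frac15E_kWE_k^T)^{-1}$. Then move each eigenvalue of $\mathbf P$ to the closest point of $[\lambda/q,N^4]$, keeping the eigenvectors. Go to step 1.

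The eigenvalues of $P$ lie in $[N^2,N^5]$. Every vector $w_j$ computed in step 2 satisfies $\|w_j\|_P\le2\|g\|_{P^{-1}}\le2/N$, and hence $\|w_j\|_{M_k}\le2\sqrt\delta$. So all the points $y+w_j$ lie in $U(y)$, where (2.10) holds.

If step 3 is reached, then

$$\|r_{3q}\|_{M_k^{-1}}\le\sqrt N\,2^{-3q}\le\tfrac1{20}\|g\|_{M_k^{-1}}.$$

By (2.10), the error $\xi=\|w_{3q}-M_k^{-1}g\|_{M_k}$ satisfies $\xi\le(2\|g\|_{M_k^{-1}}+\xi)/20$. This gives (3.1). Only the number of updates remains to be bounded.

**Lemma 4.2.** *Consider any finite initial part of a stage. There is a matrix $\mathbf B$ with $\|\mathbf B\|_F^2\le3q\Gamma$ such that $\mathbf M=\mathbf B^T\mathbf B+(\lambda/q)I$ satisfies $E_k^T\mathbf ME_k=M_k$ for all base points $y^k$ of that part.*

*Proof.* Let $\mathbf B$ be a row of $2N$ blocks of size $m\times n$. For each base point $y^k$, let block $k$ be $B(y^k)-B(y^{\pi(k)})$ if $\pi(k)>0$, and $B(y^k)$ if $\pi(k)=0$. Let all other blocks vanish. The sum over $A_k$ telescopes, so $\mathbf BE_k=B(y^k)$. This proves the identity.

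Suppose that $j=\pi(k)>0$. The point $y^k$ became a base point because the midpoint in step 1 of Algorithm 2.2 gave no sufficient descent. Also, $\Psi(y^j)-\Psi(y^k)\ge\delta$. Therefore

$$J(y^k,y^j)\le\Psi(y^j)-\Psi(y^k)+2\delta\le3\big(\Psi(y^j)-\Psi(y^k)\big).$$

Group the indices $k$ by the value of $k-\pi(k)$, which is a power of $2$. There are at most $q$ groups. Within a group, the intervals $(\pi(k),k]$ are disjoint. The values $\Psi(y^k)$ decrease and lie in $(1/2,1]$, so the bounds above add up to at most $3/2$ in each group. At most one index of a group has $\pi(k)=0$. By (2.5) and (2.7), each group contributes at most $\frac52\Gamma$ to $\|\mathbf B\|_F^2$. □

**Lemma 4.3.** *The updates are well defined, and a stage performs at most $q^2N$ of them.*

*Proof.* In an update, $a$ and $b$ have unit $P$-norm. Hence $X=\frac15P^{1/2}WP^{1/2}$ satisfies $\|X\|_F\le0.21$. The matrix $V=\mathbf P^{1/2}E_kP^{-1/2}$ has orthonormal columns, and

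$$\mathbf P^{-1}+\tfrac15E_kWE_k^T=\mathbf P^{-1/2}(I+VXV^T)\mathbf P^{-1/2}. \tag{4.1}$$

This matrix is positive definite, so the update is well defined.

Fix a finite initial part of the stage, and take $\mathbf M$ from Lemma 4.2. Its eigenvalues lie in $[\lambda/q,N^4]$. Define

$$\mathcal D(\mathbf P)=\operatorname{tr}(\mathbf M\mathbf P^{-1})-\ln\det(\mathbf M\mathbf P^{-1})-2nN\ge0.$$

At the start of the stage, $\mathcal D\le q\|\mathbf B\|_F^2/\lambda\le3\cdot10^{-6}q^2N$. It suffices to show that each update reduces $\mathcal D$ by at least $0.04$.

Let $d=P^{-1}r_j$. By (2.10), $r_{j+1}$ differs from $(P-M_k)d$ by a vector whose $M_k^{-1}$-norm is at most $\|d\|_{M_k}/20$. Multiply by $b^T$ and divide by $\|r_j\|_{P^{-1}}$. The condition that triggered the update gives

$$b^T(P-M_k)a\ge\frac12-\frac{\|a\|_{M_k}\|b\|_{M_k}}{20}\ge\frac12-\frac{\|a\|_{M_k}^2+\|b\|_{M_k}^2}{40}.$$

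By the definition of $W$, it follows that

$$\operatorname{tr}\big((M_k-P)W\big)\le-\frac12+\frac2{40}=-0.45.$$

Now use (4.1) and the inequality $\ln(1+t)\ge t-t^2$, valid for $|t|\le1/2$. The first part of the update changes $\mathcal D$ by

$$\tfrac15\operatorname{tr}(M_kW)-\ln\det(I+X)\le\tfrac15\operatorname{tr}\big((M_k-P)W\big)+\|X\|_F^2\le-0.09+0.0441<-0.04.$$

For the second part, work in an orthonormal eigenbasis of $\mathbf P$, with eigenvalues $t_i$. Up to a constant, $\mathcal D=\sum_i(\mathbf M_{ii}/t_i+\ln t_i)$. Each term decreases as $t_i$ moves toward $\mathbf M_{ii}$, and $\mathbf M_{ii}\in[\lambda/q,N^4]$. So the second part does not increase $\mathcal D$. □

We can now assemble the complexity bound.

**Theorem 4.4.** *Under the assumptions of Theorem 1.1, with $R=1$, Algorithm 2.1 stops after $O(pTNq^3)$ calls. At the end, $\|x\|\le2$ and $f(x)\le\bar f\le f^*+\varepsilon$.*

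*Proof.* We verify by induction along the run that $f(x)\le\bar f$, that $\underline f\le f^*$, and that all points $z$ have norm at most $2$. This holds at the start.

(i) *Number of stages.* Each round multiplies $\bar f-\underline f$ by $2/3$, so there are at most $\lceil3\ln(2G/\varepsilon)\rceil$ rounds. By (2.3), a round starts with

$$\Theta(z)\le m2^{-p}\le2^{p-2}(7/2)^{-p}.$$

Each successful stage at least halves $\Theta(z)$. So a round has at most $p$ stages, and there are at most $T$ stages in all.

(ii) *Norms.* Suppose that all earlier points $z$ have norm at most $r$, where $r\ge1$. The next one is a midpoint of two earlier ones, or lies within $4\rho$ of $[y^k,v]$. Its norm is thus at most $r+4\rho$. There are at most $TN$ passes in the whole run, and $4\rho TN\le1$ by (2.1). So the norms never exceed $2$.

(iii) *The upper bound $\bar f$.* If a round ends without failure, then $\Theta(z)\le(7/2)^{-p}$. By (2.3), $f(z)\le s-3\Delta=\bar f-\Delta$, as required.

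(iv) *The lower bound $\underline f$.* Suppose that $f^*\le\bar f-2\Delta$. By (2.3),

$$\Theta(x^*)\le m4^{-p}\le\tfrac14(7/2)^{-p}.$$

So $\Psi(x^*)\le1/4$ in every stage of the round. Each cut then reduces $\|v-x^*\|^2$ by at least

$$\frac{2}{200N}\cdot\frac18-\frac{25N}{(200N)^2}=\frac1{1600N}.$$

Since $\|v-x^*\|^2\le1$ at the start of a stage, no failure can occur. A failure therefore proves that $f^*>\bar f-2\Delta$. This completes the induction. When the algorithm stops, $f(x)\le\bar f\le\underline f+\varepsilon\le f^*+\varepsilon$.

(v) *Cost.* A stage performs $O(N)$ line searches. By Theorem 3.5, it applies SOLVE $O(Nq^2)$ times. By Lemma 4.3, these applications restart at most $q^2N$ times in all. Each execution of step 2 of Algorithm 4.1 takes $O(q)$ evaluations. So a stage takes $O(Nq^3)$ evaluations of $\Psi$ and $\nabla\Psi$, and each of them costs $p+1$ calls by (2.2). □

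In the original scale, (2.1) gives

$$N=O\Big((pGR/\varepsilon)^{2/3}+(pLR^2/\varepsilon)^{1/2}+T^2\Big).$$

This proves Theorem 1.1.

**Remark.** The differences in (2.2) are needed only because the oracle is restricted to the logarithmic barrier. If exponential penalties can be evaluated, one may take $\varphi(u)=(4m)^{(u-\bar f)/\Delta}$ and replace the threshold $(7/2)^{-p}$ by $1/(4m)$. Then (2.4) and the estimates in (i), (iii) and (iv) are immediate. Theorem 1.1 therefore also holds for an oracle that returns values and gradients of the log-sum-exp smoothing of $f$, with a smoothing parameter chosen by the method.

**Corollary 4.5.** *Let $f_0,\dots,f_m$ be convex and satisfy (1.1), with known values at $0$, and let $0<\varepsilon\le GR$. Suppose that the problem*

$$\text{minimize }f_0(x)\quad\text{subject to }f_i(x)\le0,\quad i=1,\dots,m,$$

*has an optimal solution of norm at most $R$, with value $t^*$. Then a point with $f_0(x)\le t^*+2\varepsilon$ and $f_i(x)\le\varepsilon$ for all $i\ge1$ can be found within the bound of Theorem 1.1. Only values and $x$-gradients of the barriers*

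$$-\ln\big(s+t-f_0(x)\big)-\sum_{i=1}^m\ln\big(s-f_i(x)\big)$$

*are used, with $s$ and $t$ chosen by the method.*

*Proof.* For a given $t$, apply Algorithm 2.1 to $\max\{f_0-t,f_1,\dots,f_m\}$. If the final $\bar f$ exceeds $\varepsilon$, then $t<t^*$. Otherwise the output satisfies $f_0(x)\le t+\varepsilon$ and $f_i(x)\le\varepsilon$ for $i\ge1$. The interval $[f_0(0)-GR,\,f_0(0)+GR]$ contains $t^*$. Run the algorithm at its right endpoint, and then bisect until the length is at most $\varepsilon$. The output for the final right endpoint has the required properties. □

## 5. Lower bounds.

The two constructions below are of a classical type, and we give the proofs to show that they apply to our oracle. The exponent in the first one is that of [10]. The second follows Guzmán and Nemirovski [7].

**Theorem 5.1.** *Let $k\ge1$ and $n\ge2k$. Consider a deterministic method that makes fewer than $k$ calls and outputs a point $x$. There are instances satisfying (1.1), each with a global minimizer of norm at most $R$, as follows.*

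(i) *An instance with $m=2k$ affine functions, for which*

$$f(x)-f^*\ge\frac{GR}{\sqrt2\,k^{3/2}}.$$

(ii) *An instance with $m=1$, for which*

$$f(x)-f^*\ge\min\Big\{\frac{GR}{2\sqrt k},\ \frac{LR^2}{24k^2}\Big\}.$$

*Proof.* We may assume that the method makes calls at $x^1,\dots,x^{k-1}$ and outputs $x^k$. When $x^i$ is announced, choose a unit vector $u_i$ orthogonal to $x^1,\dots,x^i$ and to $u_1,\dots,u_{i-1}$. Then

$$u_j^Tx^i=0\qquad\text{for }j\ge i. \tag{5.1}$$

In both instances we check that the answer at $x^i$ depends only on $u_1,\dots,u_i$. This makes the construction consistent. We take $s_0=f(0)$, which does not depend on the vectors $u_j$.

(i) Put $\xi_0=R/\sqrt k$ and $\xi_j=u_j^Tx$. Take the functions

$$\pm\frac G{\sqrt2}(\xi_j-\xi_{j-1}),\qquad j=1,\dots,k.$$

The minimum $f^*=0$ is attained at $\xi_0\sum_ju_j$, which has norm $R$. At $x^i$, the two functions of a pair with $j>i$ both vanish. Their gradients thus have equal weights in $\nabla_x\Phi$ and cancel. The other pairs involve only $u_1,\dots,u_i$.

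At the output we have $\xi_k=0$. So $|\xi_j-\xi_{j-1}|\ge\xi_0/k$ for some $j$, which gives the bound.

(ii) Put $\sigma=R/(4k^{3/2})$ and $\mu=\sigma/3$, and define

$$H(x)=\max\Big\{-\frac R{\sqrt k},\ \max_{1\le j\le k}(u_j^Tx-j\sigma)\Big\},\qquad H_\mu(x)=\min_w\Big\{H(w)+\frac{\|w-x\|^2}{2\mu}\Big\}.$$

The envelope $H_\mu$ is convex and $1$-Lipschitz, its gradient is $1/\mu$-Lipschitz, and $H-\mu/2\le H_\mu\le H$. Hence $f=\min\{G,L\mu\}\,H_\mu$ satisfies (1.1).

The minimizing $w$ is within $\mu$ of $x$. By (5.1), the pieces with $j>i$ are dominated by piece $i$ on the ball of radius $\sigma/2$ around $x^i$. So they do not affect the answer at $x^i$.

The minimum of $H_\mu$ is $-R/\sqrt k$, attained at $-(R/\sqrt k)\sum_ju_j$. At the output,

$$H_\mu(x^k)\ge-k\sigma-\frac\mu2\ge-\frac R{2\sqrt k}.$$

Multiplying the difference by $\min\{G,L\mu\}$ gives the bound. □

When $m$ and $n$ are large enough to contain these instances, a deterministic method therefore needs

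$$\Omega\Big((GR/\varepsilon)^{2/3}+\min\big\{(LR^2/\varepsilon)^{1/2},\ (GR/\varepsilon)^2\big\}\Big)$$

calls, for $\varepsilon$ below a fixed fraction of $GR$. For $LR^2/\varepsilon\le(GR/\varepsilon)^4$, this matches Theorem 1.1 up to its logarithmic factors. We have not determined the best power of the logarithms, and Theorem 5.1 does not cover randomized methods.
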